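\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\tod}{\stackrel{\mathcal D}{\rightarrow}}
\DeclareMathOperator{\tr}{tr}

\title{\bf Projected Distance Covariance with Arbitrary Regression Fits: A Sharp Null Limit Theorem in Fixed and Growing Dimensions}
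\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The projected distance covariance test of Fan, Feng and Xia regresses two vectors on common factors and tests the residuals for independence. Its null limit was established for linear fits, fixed response dimensions $p$ and $q$, and a maximal fitting error of smaller order than $n^{-1/3}$. We allow any regression method, fitted on the full sample, and any $p$ and $q$. If the two fits have in-sample root mean squared errors $a_n,b_n\ge n^{-1/2}$ per coordinate, then the residual statistic differs from the statistic based on the true errors by $O_p(\rho_n)$ whenever $\rho_n=n^{1/2}(pq)^{1/4}a_nb_n\to0$. This gives the classical weighted chi-square limit in fixed dimensions, and a normal limit for the bias-corrected statistic when $p+q\to\infty$. The rate condition is sharp for all sequences $p,q,a_n,b_n$. The errors are assumed to have projections with bounded densities, and for scalar responses this assumption is also necessary.
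\end{abstract}

\section{Introduction}

To draw a dependency graph, one has to decide whether two groups of variables remain dependent once other variables are accounted for. For $x\in\R^p$, $y\in\R^q$ and factors $f\in\R^K$, the hypothesis is $H_0: x\indep y\mid f$. We study it in the model
\begin{equation}\label{model}
x=G_x(f)+\eps,\qquad y=G_y(f)+\eta,\qquad (\eps,\eta)\indep f,
\end{equation}
where it is equivalent to $\eps\indep\eta$. \citet{FFX} proposed to estimate $G_x$ and $G_y$ and to compute the distance covariance of the residuals, a procedure they call P-DCov. Their main result, Theorem 2 of that paper, states that the null limit is the same as if the errors were observed. It assumes linear $G_x$ and $G_y$, fixed $p$ and $q$, an $\ell_1$ rate for the coefficients, and a fitting error that is $o\{(n^{1+\gamma}\log n)^{-1/3}\}$ at every sample point. They leave two problems open: sparse additive fits, and growing $p$ and $q$.

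Other limit theorems for distance or kernel statistics of residuals, such as those of \citet{SS} and \citet{DMMW}, use the expansion of a parametric estimator. For covariance statistics much less is needed. \citet{SP} allow arbitrary in-sample fits whose root mean squared errors have product $o(n^{-1/2})$. \citet{TML} prove efficiency of the cross-fitted residual correlation when the errors in \eqref{model} are Gaussian, and \citet{CDHY} treat large $p$ and $q$ through the largest residual covariance after coordinatewise Gaussianization. \citet{LSP} extend the product condition to Hilbert spaces, and \citet{BSD} apply it to kernel features of $x$ and $y$. Their kernel test detects nonlinear dependence, but it requires regressing the infinite-dimensional features themselves on $f$.

These results do not give a product condition for P-DCov. The feature map of the Euclidean distance is only H\"older continuous of order $1/2$, so a fitting error of size $a$ moves a feature by $\sqrt a$. The Cauchy--Schwarz argument of \citet{SP} then asks for a product of errors that is $o(n^{-1})$, which even least squares with one factor does not deliver. Growing dimensions cause a further difficulty. The bias-corrected distance correlation of observed data is known to be asymptotically normal \citep{SR13,ZZYS,GFLS}, but its numerator fluctuates on a scale that is far smaller than the distances themselves.

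Our contributions are as follows. Let $a_n$ and $b_n$ be the in-sample root mean squared errors per coordinate, and put
\begin{equation}\label{rho}
\rho_n=n^{1/2}(pq)^{1/4}a_nb_n .
\end{equation}
First, in fixed dimensions the null limit of P-DCov holds for every regression method with $\rho_n\to0$. No sample splitting, stability or entropy condition is used. Second, the same rate condition gives a normal limit when $p$, $q$ or both diverge. Together these results answer both open problems. Third, the condition $\rho_n\to0$ cannot be weakened in any regime. To our knowledge, neither the sufficiency nor the necessity of this condition was known.

The proof bounds the change in the distance matrix uniformly over all perturbations of a given mean square, including those chosen after seeing the errors. It draws on several existing ideas. The half-space representation of distances is used as in \citet{Lyons}, and the terms involving only one fit are handled by conditioning, as in \citet{FFX} and \citet{SP}. Our key estimate, Lemma \ref{lem:quad}, combines the decoupling and symmetrization scheme that \citet{RV07} use for random submatrices with offset Rademacher averages \citep{LRS}. The two samples are then joined by a change of density in the manner of \citet{Maurey}.

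Section \ref{sec:methods} defines the tests, Section \ref{sec:theory} states the results, and Section \ref{sec:disc} discusses their limits. The proofs are in the Appendix.

\section{Methods}\label{sec:methods}
\subsection{A brief review of distance covariance}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\|\cdot\|_F$ and $\ip{\cdot}{\cdot}$ for the Frobenius norm and inner product. Throughout, $n\ge4$ and $0/0=0$. On $\R^{n\times n}$, let $\cH$ be the orthogonal projection onto the matrices with zero row and column sums. Let $\cU$ be the orthogonal projection onto the symmetric matrices with zero diagonal and zero row sums. On distance matrices, $\cH$ is double centering and $\cU$ is the $\cU$-centering of \citet{SR14}. Both annihilate \emph{additive} matrices, that is, matrices with entries $g_i+g_j$.

\begin{definition}\label{def}
Let $A_x=(\|\eps_i-\eps_j\|)_{i,j\le n}$ and $A_y=(\|\eta_i-\eta_j\|)_{i,j\le n}$, and let $S_2$ be the average entry of $A_x$ times the average entry of $A_y$. Set
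\[
\cV_n^2=\frac{\ip{\cH A_x}{\cH A_y}}{n^2},\qquad T_n=\frac{n\cV_n^2}{S_2},\qquad
Z_n=\frac n{\sqrt2}\,\frac{\ip{\cU A_x}{\cU A_y}}{\|\cU A_x\|_F\|\cU A_y\|_F}.
\]
\end{definition}

The population version of $\cV_n^2$ is denoted by $\cV^2$.

\begin{lemma}[\citealp{SRB}, Theorems 5 and 6 and Corollary 2]\label{lem:srb}
Let $\eps$ and $\eta$ be independent, with fixed nondegenerate laws and finite first moments. Then $n\cV_n^2$ converges in distribution to the squared weighted $L_2$ norm $\|\zeta\|^2$ of a centered Gaussian process. Also $T_n\tod\sum_j\lambda_jN_j^2$, where the $N_j$ are independent $\cN(0,1)$, $\lambda_j\ge0$ and $\sum_j\lambda_j=1$. For $0<\alpha\le0.215$, this limit exceeds $\{\Phi^{-1}(1-\alpha/2)\}^2$ with probability at most $\alpha$.
\end{lemma}

\subsection{Conditional independence tests via P-DCov}

We observe i.i.d.\ triples $(x_i,y_i,f_i)$, $i\le n$, from \eqref{model}, collected in $\mathbf X$, $\mathbf Y$ and $\mathbf F$.

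\medskip
\noindent{\bf Step 1:} Regress $\mathbf X$ on $\mathbf F$ and, separately, $\mathbf Y$ on $\mathbf F$, by any method.

\noindent{\bf Step 2:} Form the residuals $\hat\eps_i=x_i-\widehat G_x(f_i)$ and $\hat\eta_i=y_i-\widehat G_y(f_i)$.

\noindent{\bf Step 3:} Apply Definition \ref{def} to the residuals to obtain $\widehat A_x$, $\widehat A_y$, $\widehat S_2$, $\widehat\cV_n^2$, $\widehat T_n$ and $\widehat Z_n$.

\noindent{\bf Step 4:} For fixed $p$ and $q$, reject $H_0$ if $\widehat T_n>\{\Phi^{-1}(1-\alpha/2)\}^2$. For large $p+q$, reject $H_0$ if $\widehat Z_n>\Phi^{-1}(1-\alpha)$.

\medskip
We call these the $T$-test and the $Z$-test. With penalized least squares in Step 1, the $T$-test is the test of \citet{FFX}.

\section{Theoretical Results}\label{sec:theory}

The law of $f$, its dimension $K$, and the maps $G_x$ and $G_y$ may depend on $n$ in any way. Write $u_i=\hat\eps_i-\eps_i$ and $v_i=\hat\eta_i-\eta_i$ for the fitting errors. The constant $M$ does not depend on $n$.

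\begin{condition}\label{c:fit}
The fitted values of $x$ are measurable functions of $(\mathbf X,\mathbf F,\omega)$, and those of $y$ are measurable functions of $(\mathbf Y,\mathbf F,\omega)$, where $\omega$ is independent of the sample. For nonrandom $a_n,b_n\ge n^{-1/2}$,
\[
\frac1{np}\sum_{i=1}^n\|u_i\|^2=O_p(a_n^2),\qquad \frac1{nq}\sum_{i=1}^n\|v_i\|^2=O_p(b_n^2).
\]
\end{condition}

\begin{condition}\label{c:dens}
For all unit vectors $\theta\in\R^p$ and $\theta'\in\R^q$, the variables $\theta^\top\eps$ and $\theta'^\top\eta$ have densities bounded by $M$.
\end{condition}

The last condition is needed only for $\widehat Z_n$.

\begin{condition}\label{c:mom}
We have $\E\eps=0$, $\|\E\eps\eps^\top\|\le M$,
\[
\E(\|\eps_1\|^2-\E\|\eps_1\|^2)^4+\E(\eps_1^\top\eps_2)^4\le Mp^2,\qquad \E\|(\eps_1,\dots,\eps_n)\|\le M\sqrt{n+p},
\]
and the same holds for $\eta$ with $q$ in place of $p$.
\end{condition}

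\begin{remark}
Condition \ref{c:fit} permits any data-driven tuning within each regression; $\omega$ may hold cross-validation folds or an auxiliary sample. Conditions \ref{c:dens} and \ref{c:mom} hold in every dimension for errors of the form $\Gamma z$, where the singular values of the square matrix $\Gamma$ are bounded away from $0$ and $\infty$, and $z$ has independent standardized coordinates with uniformly bounded densities and eighth moments. The density bound follows from \citet{RV15}, the moment bounds from \citet[Lemma B.26]{BS} and Rosenthal's inequality, and the norm bound from \citet{Latala}.
\end{remark}

\begin{theorem}\label{th:fixed}
Let $p$, $q$ and the laws of $\eps$ and $\eta$ be fixed, with $\E(\|\eps\|+\|\eta\|)<\infty$. Assume $H_0$, Condition \ref{c:fit}, and one of the following.
\begin{enumerate}
\item[(i)] Condition \ref{c:dens} holds and $\rho_n\to0$.
\item[(ii)] Both $\PP(\|\eps_1-\eps_2\|\le t)$ and $\PP(\|\eta_1-\eta_2\|\le t)$ are at most $Mt$ for all $t>0$. Moreover $\max_i\|u_i\|=O_p(a_n)$, $\max_i\|v_i\|=O_p(b_n)$ and $\rho_n\log n\to0$.
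\end{enumerate}
Then $n\widehat\cV_n^2-n\cV_n^2$ and $\widehat T_n-T_n$ are $O_p(\rho_n)$ in case (i), and $O_p(\rho_n+\rho_n^2\log^2n)$ in case (ii). In particular, with the limits of Lemma \ref{lem:srb},
\[
n\widehat\cV_n^2\tod\|\zeta\|^2,\qquad \widehat T_n\tod\sum_j\lambda_jN_j^2 .
\]
\end{theorem}

By part (i), root mean squared errors $o(n^{-1/4})$ suffice. If one fit has the parametric rate, the other only has to be consistent. Part (ii) also covers singular error laws. It contains Theorem 2 of \citet{FFX}, because their Conditions 1--3 imply its assumptions with $a_n=b_n=n^{-1/3}$. Their Condition 4 is not needed.

\begin{theorem}\label{th:grow}
Let $p,q\ge1$ and the laws of $\eps$ and $\eta$ depend on $n$ arbitrarily. Assume $H_0$, Conditions \ref{c:fit}--\ref{c:mom} and $\rho_n\to0$. Then
\[
\widehat Z_n-Z_n=O_p(\rho_n).
\]
If in addition $p+q\to\infty$, then $\widehat Z_n\tod\cN(0,1)$.
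\end{theorem}

No relation between $p$ and $q$ is imposed. For fits with the parametric rate the condition reads $pq=o(n^2)$, so one dimension may exceed the sample size.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{th:fixed}, the $T$-test has limiting type I error at most $\alpha$ for $0<\alpha\le0.215$. Under those of Theorem \ref{th:grow} with $p+q\to\infty$, the type I error of the $Z$-test tends to $\alpha$ for every $\alpha\in(0,1)$.
\end{corollary}

The differences in both theorems remain $o_p(1)$ under contiguous alternatives, so estimating $G_x$ and $G_y$ costs no power against them. The next result shows that \eqref{rho} is the exact threshold.

\begin{theorem}\label{th:sharp}
Let $\eps\sim\cN(0,I_p)$ and $\eta\sim\cN(0,I_q)$ be independent, and let $w=w(f)\sim\cN(0,1)$. Take $G_x(f)=aw\one_p$ and $G_y(f)=bw\one_q$ with $0<a\le p^{-1/4}$ and $0<b\le q^{-1/4}$, and let all fitted values be zero. With $\rho=n^{1/2}(pq)^{1/4}ab$ and an absolute constant $C$,
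\[
\PP(\widehat Z_n\le t)\le C(1+t)/\rho\qquad\text{for all }t>0 .
\]
The same holds for $\widehat T_n$, with $C$ depending on $p$ and $q$.

Consequently, let $p$, $q$ and $a_n,b_n\ge n^{-1/2}$ be any sequences with $\liminf\rho_n>0$, and let $\delta>0$. There are null models and fits satisfying Conditions \ref{c:fit}--\ref{c:mom} under which the type I error of the $Z$-test eventually exceeds $1-\delta$. For fixed $p$ and $q$ the same is true of the $T$-test.
\end{theorem}

For scalar responses, Condition \ref{c:dens} cannot be weakened in Theorem \ref{th:fixed}(i) either.

\begin{theorem}\label{th:dens}
Let $p=q=1$ and $\eta\sim\cN(0,1)$. Let $\eps$ have any law with finite mean that does not admit a bounded density. Then there are a null model and fits satisfying Condition \ref{c:fit} with $\rho_n\to0$ such that $\widehat T_n\to\infty$ in probability.
\end{theorem}

\begin{remark}
We illustrate the results with the two projections considered by \citet{FFX}.
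\begin{enumerate}
\item (Sparse linear projection.) Let $f\sim\cN(0,I_K)$ with $K\to\infty$, let the errors be standard normal, and let each response coordinate load on at most $s$ factors. Put $\ell=\log\{K(p+q)\}$. Fit each coordinate by the lasso, with loss $(2n)^{-1}\|\cdot\|^2$ and penalty level $C_0\sqrt{\ell/n}$ for a large constant $C_0$. The prediction bound of \citet{BRT} and a union bound give $a_n^2=b_n^2=s\ell/n$ when $s\ell=o(n)$. The tests are therefore valid if
\[
(pq)^{1/4}s\ell=o(\sqrt n).
\]
For fixed $p$ and $q$ this is $s\log K=o(\sqrt n)$, whereas Remark 2 of \citet{FFX} uses support recovery and needs $s^3\log K=o(n^{1/3})$. The lasso itself attains the threshold. Suppose that all coordinates have loadings $\sqrt{\ell/n}$ on the same $s$ factors and that $s\ell\sqrt{\max(p,q)}\le n$. By Bernstein's inequality, all sample cross-moments of factors and responses lie below the penalty level with probability tending to one, and then the lasso returns zero. By Theorem \ref{th:sharp}, the type I error tends to one if $(pq)^{1/4}s\ell/\sqrt n\to\infty$.
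\item (Sparse additive projection.) Let $p$ and $q$ be fixed, with $s$ active components of Sobolev smoothness $m$. Under the assumptions of \citet{RWY}, their estimator has $a_n^2=b_n^2=s\{n^{-2m/(2m+1)}+n^{-1}\log K\}$. Theorem \ref{th:fixed}(i) then applies if $s=o(n^{(2m-1)/(4m+2)})$ and $s\log K=o(\sqrt n)$.
\end{enumerate}
\end{remark}

\section{Discussion}\label{sec:disc}

We have determined how accurate two regressions must be for the distance covariance of their residuals to behave like that of the errors. The threshold is sharp over the class of all fits with given mean squared errors. A particular estimator with small bias may be valid beyond it. The proofs use the independence of errors and factors in \eqref{model}, and they use that each fit ignores the other response. Heteroscedastic errors and jointly tuned fits are not covered. It would also be useful to have tail approximations accurate enough for false discovery rate control over the edges of a large graph.

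\section*{Appendix}

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $M$. We first study one i.i.d.\ sample $\eps_1,\dots,\eps_n$ and an arbitrary perturbation $u=(u_1,\dots,u_n)$ in
\[
\cB_p(a)=\{u\in\R^{p\times n}:\|u\|_F^2\le npa^2\}.
\]
Put $d_{ij}=\|\eps_i-\eps_j\|$ and $D_{ij}=\|\eps_i+u_i-\eps_j-u_j\|-d_{ij}$. Then
\begin{equation}\label{crude}
|D_{ij}|\le\|u_i\|+\|u_j\|,\qquad \|D\|_F\le2n\sqrt p\,a .
\end{equation}

Let $\theta$ be uniform on the unit sphere of $\R^p$, and let $\gamma_p=1/\E|\theta_1|$. Since $\E\theta_1^2=1/p$ and $\E\theta_1^4\le3/p^2$, H\"older's inequality gives $\sqrt p\le\gamma_p\le\sqrt{3p}$. Let $\nu$ be $\gamma_p$ times the product of the law of $\theta$ and Lebesgue measure $ds$ on $\R$. Then
\begin{equation}\label{crofton}
\|e-e'\|=\gamma_p\E|\theta^\top(e-e')|=\int\big(1\{\theta^\top e\le s\}-1\{\theta^\top e'\le s\}\big)^2d\nu .
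\end{equation}
For $\lambda>0$ and $t\in\R$, define the following functions of $(\theta,s)$, with expectations taken over the errors only:
\begin{align*}
\phi_i&=1\{\theta^\top\eps_i\le s\}-\PP(\theta^\top\eps\le s),&\xi_i&=|s-\theta^\top\eps_i|,\\
\chi_i&=1\{\theta^\top(\eps_i+u_i)\le s\}-1\{\theta^\top\eps_i\le s\},&\psi(t)&=\E(|t|-\lambda\xi_1)_+ .
\end{align*}
Integrating over $s$ first, we find
\begin{equation}\label{ints}
\int|\chi_i|\,d\nu=\|u_i\|,\qquad \int\sum_i|\chi_i|\xi_i\,d\nu=\frac{\gamma_p\|u\|_F^2}{2p}\le\frac{\gamma_pna^2}2,\qquad\int\psi(t)\,d\nu=\frac{\gamma_pt^2}\lambda .
\end{equation}
Let $g_i=\int(2\phi_i\chi_i+\chi_i^2)\,d\nu$, so that $|g_i|\le3\|u_i\|$. Expanding the square in \eqref{crofton} gives
\begin{equation}\label{decomp}
D_{ij}=g_i+g_j+L_{ij}+R_{ij},
\end{equation}
where $L_{ii}=-2g_i$, $R_{ii}=0$ and, for $i\ne j$,
\[
L_{ij}=-2\int(\chi_i\phi_j+\chi_j\phi_i)\,d\nu,\qquad R_{ij}=-2\int\chi_i\chi_j\,d\nu .
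\]
Apply \eqref{decomp} also with $u_i=0$ and with $u_j=0$. For $i\ne j$ and $e=\eps_i-\eps_j$, this shows that
\begin{equation}\label{mixed}
R_{ij}=\|e+u_i-u_j\|-\|e+u_i\|-\|e-u_j\|+\|e\| .
\end{equation}
Hence
\begin{equation}\label{Rbound}
|R_{ij}|\le\min\{2\|u_i\|,\ 2\|u_j\|,\ 8\|u_i\|\|u_j\|/d_{ij}\}.
\end{equation}
The first two bounds come from the triangle inequality, and they imply the third if $\max(\|u_i\|,\|u_j\|)\ge d_{ij}/4$. Otherwise the parallelogram in \eqref{mixed} stays at distance at least $d_{ij}/2$ from the origin, and on it the Hessian of the norm is bounded by $2/d_{ij}$.

Below, $\Psi$ is a nonrandom linear map from $\R^{n\times n}$ to a Euclidean space. We write $\Psi W=\sum_{i,j}W_{ij}\Psi_{ij}$, $\|\Psi\|_\HS^2=\sum_{i,j}\|\Psi_{ij}\|^2$ and $\|\Psi\|=\sup_{\|W\|_F\le1}\|\Psi W\|$. The variables $r_1,\dots,r_n$ are independent random signs, independent of everything else.

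\begin{lemma}\label{lem:lin}
For every law of $\eps$, we have $\E\sup_{u\in\cB_p(a)}\|\Psi L\|\le C\sqrt{np}\,a\|\Psi\|_\HS$.
\end{lemma}

\begin{proof}
The diagonal of $L$ contributes at most $6\sum_i\|u_i\|\|\Psi_{ii}\|\le6\sqrt{np}\,a\|\Psi\|_\HS$. For fixed $(\theta,s)$, since $|\chi_i|\le1$,
\[
\Big\|\sum_{i\ne j}\chi_i\phi_j\Psi_{ij}\Big\|\le\lambda\sum_i|\chi_i|\xi_i+\sum_i\Big(\Big\|\sum_{j:j\ne i}\phi_j\Psi_{ij}\Big\|-\lambda\xi_i\Big)_+ .
\]
The last sum does not involve $u$. The $\phi_j$ with $j\ne i$ are independent, centered, bounded by one and independent of $\xi_i$. By convexity, the $i$th term has expectation at most $\E\psi(\|\sum_{j:j\ne i}r_j\Psi_{ij}\|)$. Integrating and using \eqref{ints},
\[
\E\sup_u\Big\|\sum_{i\ne j}\Psi_{ij}\int\chi_i\phi_j\,d\nu\Big\|\le\gamma_p\big(\lambda na^2/2+\|\Psi\|_\HS^2/\lambda\big).
\]
Take $\lambda=\|\Psi\|_\HS/(\sqrt na)$. The terms $\chi_j\phi_i$ are bounded in the same way.
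\end{proof}

The next lemma is symmetrization and contraction with an offset \citep{LT,MZ}. We include its short proof.

\begin{lemma}\label{lem:contr}
Fix $(\theta,s)$ and $J\subset\{1,\dots,n\}$. Let $\mathcal T$ be a nonrandom set of pairs $(h,\kappa)\in\R^J\times[0,\infty)$ on which $h$ is bounded. Then
\[
\E\sup_{\mathcal T}\Big[\sum_{j\in J}\{(|h_j|-\lambda\xi_j)_+-\psi(h_j)\}-\kappa\Big]\le\E\sup_{\mathcal T}\Big[2\sum_{j\in J}r_jh_j-\kappa\Big].
\]
\end{lemma}

\begin{proof}
The function $F_j(t)=(|t|-\lambda\xi_j)_+$ is 1-Lipschitz. Introduce an independent copy of the $\xi_j$, insert random signs, and split $\kappa$ into two halves. This bounds the left side by $\E\sup[2\sum_jr_jF_j(h_j)-\kappa]$. Now fix everything except $r_j$, and let $k$ denote the remaining terms, as a function on $\mathcal T$. Then
\[
\E_{r_j}\sup_{\mathcal T}\{2r_jF_j(h_j)+k\}=\sup_{\mathcal T\times\mathcal T}\Big\{F_j(h_j)-F_j(h_j')+\frac{k+k'}2\Big\}\le\sup_{\mathcal T\times\mathcal T}\Big\{|h_j-h_j'|+\frac{k+k'}2\Big\}.
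\]
By symmetry the absolute value can be dropped, which gives $\E_{r_j}\sup\{2r_jh_j+k\}$. Repeat this for each $j$.
\end{proof}

\begin{lemma}\label{lem:quad}
Under Condition \ref{c:dens},
\[
\E\sup_{u\in\cB_p(a)}\|\Psi R\|\le C\sqrt p\,\big(na^2\|\Psi\|+\sqrt n\,a\|\Psi\|_\HS\big).
\]
\end{lemma}

\begin{proof}
Fix $\lambda\ge3M\|\Psi\|$, a point $(\theta,s)$, and a set $I\subset\{1,\dots,n\}$ with complement $J$. For $w\in[-1,1]^n$ put $\kappa(w)=\lambda\sum_{i\in I}|w_i|\xi_i$, and define
\[
\Xi_I=\sup_{w\in[-1,1]^n}\Big\{\Big\|\sum_{i\in I,j\in J}w_iw_j\Psi_{ij}\Big\|-2\kappa(w)-\lambda\sum_{j\in J}|w_j|\xi_j\Big\}\ge0 .
\]
We claim that
\begin{equation}\label{claim}
\int\E\,\Xi_I\,d\nu\le12\gamma_p\|\Psi\|_\HS^2/\lambda .
\end{equation}
Write the norm as a supremum over vectors $z$ with $\|z\|\le1$, and set $h_j=\sum_{i\in I}w_iz^\top\Psi_{ij}$. Maximizing over $(w_j)_{j\in J}$ gives $\Xi_I=\sup_{z,w}\{\sum_{j\in J}(|h_j|-\lambda\xi_j)_+-2\kappa(w)\}\le\Xi'+\Xi''$, where
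\[
\Xi'=\sup_{z,w}\Big[\sum_{j\in J}\{(|h_j|-\lambda\xi_j)_+-\psi(h_j)\}-\kappa(w)\Big],\qquad
\Xi''=\sup_{z,w}\Big[\sum_{j\in J}\psi(h_j)-\kappa(w)\Big].
\]
Apply Lemma \ref{lem:contr} conditionally on $(\xi_i)_{i\in I}$, and then maximize over each $w_i$. This yields
\begin{equation}\label{first}
\E\,\Xi'\le\E\sup_{z,w}\Big[2\sum_{j\in J}r_jh_j-\kappa(w)\Big]\le\sum_{i\in I}\E\psi\Big(2\Big\|\sum_{j\in J}r_j\Psi_{ij}\Big\|\Big).
\end{equation}

To bound $\Xi''$, note that $\psi$ is even, convex and 1-Lipschitz. By Condition \ref{c:dens},
\[
\psi(t)=\int_0^{|t|}\PP(\lambda\xi_1<t')\,dt'\le Mt^2/\lambda .
\]
So its convex conjugate satisfies $\psi^*(\mu)\ge\lambda\mu^2/(4M)$, and $\psi(t)=\sup_\mu\{t\mu-\psi^*(\mu)\}$, with $\mu$ ranging over $\{\psi^*<\infty\}\subset[-1,1]$. Insert this representation into $\Xi''$ and maximize over $(w_i)_{i\in I}$. With $\tilde h_i=\sum_{j\in J}\mu_jz^\top\Psi_{ij}$, we get
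\[
\Xi''=\sup_{z,\mu}\Big[\sum_{i\in I}(|\tilde h_i|-\lambda\xi_i)_+-\sum_{j\in J}\psi^*(\mu_j)\Big].
\]
The matrix $(z^\top\Psi_{ij})$ has Frobenius norm at most $\|\Psi\|$. Therefore
\[
\sum_{i\in I}\psi(\tilde h_i)\le\frac{M\|\Psi\|^2}\lambda\sum_{j\in J}\mu_j^2\le\frac{4M^2\|\Psi\|^2}{\lambda^2}\sum_{j\in J}\psi^*(\mu_j)\le\frac12\sum_{j\in J}\psi^*(\mu_j).
\]
Half of the offset thus pays for centering the first sum in $\Xi''$. A second application of Lemma \ref{lem:contr} gives
\begin{equation}\label{second}
\E\,\Xi''\le\E\sup_{z,\mu}\Big[2\sum_{i\in I}r_i\tilde h_i-\frac12\sum_{j\in J}\psi^*(\mu_j)\Big]\le\frac12\sum_{j\in J}\E\psi\Big(4\Big\|\sum_{i\in I}r_i\Psi_{ij}\Big\|\Big).
\end{equation}
The arguments of $\psi$ in \eqref{first} and \eqref{second} do not depend on $(\theta,s)$. The last identity in \eqref{ints} now proves \eqref{claim}.

Finally, let $I$ be a uniformly random subset. Then $\sum_{i\ne j}\chi_i\chi_j\Psi_{ij}=4\E_I\sum_{i\in I,j\notin I}\chi_i\chi_j\Psi_{ij}$. By the definition of $\Xi_I$ and \eqref{ints}, every $u\in\cB_p(a)$ satisfies
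\[
\|\Psi R\|\le8\,\E_I\int\Big(\Xi_I+2\lambda\sum_i|\chi_i|\xi_i\Big)d\nu\le8\,\E_I\int\Xi_I\,d\nu+8\gamma_p\lambda na^2 .
\]
The right side does not involve $u$. Use \eqref{claim} with $\lambda=3M\|\Psi\|+\|\Psi\|_\HS/(\sqrt na)$.
\end{proof}

\begin{lemma}\label{lem:bilin}
Let $U$ and $V$ be independent bounded random vectors in a Euclidean space, and let $\alpha_1,\alpha_2,\beta_1,\beta_2>0$. Suppose that, for all linear maps $\Psi$ on that space,
\[
\E\|\Psi U\|\le\alpha_1\|\Psi\|+\alpha_2\|\Psi\|_\HS,\qquad\E\|\Psi V\|\le\beta_1\|\Psi\|_\HS,\qquad\E\|V\|\le\beta_2 .
\]
Then $\E|U^\top V|\le3(\alpha_1\beta_1+\alpha_2\beta_2)$.
\end{lemma}

\begin{proof}
Let $\mathcal W$ be the convex set of weights $w=w(V)\in(0,1]$ with $\E(1/w)\le2$. For $S\succeq0$ with $\tr S=1$, the weight $w=\min(1,\beta_1/\|S^{1/2}V\|)$ lies in $\mathcal W$ and satisfies $\E(wV^\top SV)\le\beta_1^2$. The matrices $\E(wVV^\top)$ with $w\in\mathcal W$ form a bounded convex set. By the finite-dimensional minimax theorem,
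\[
\inf_{w\in\mathcal W}\|\E(wVV^\top)\|=\sup_S\inf_{w\in\mathcal W}\E(wV^\top SV)\le\beta_1^2 .
\]
Choose $w\in\mathcal W$ for which this norm is at most $2\beta_1^2$. Put $w'=\min(w,\beta_2/\|V\|)$ and $\Omega=\E(w'VV^\top)$. Then $\E(1/w')\le3$, $\|\Omega\|\le2\beta_1^2$ and $\tr\Omega\le\beta_2^2$. The Cauchy--Schwarz inequality gives $\E(|U^\top V|\mid U)\le\sqrt3\|\Omega^{1/2}U\|$. Apply the assumption on $U$ with $\Psi=\Omega^{1/2}$.
\end{proof}

The next two lemmas are used for growing dimensions. Write $\tau^2=\E\|\eps\|^2$. Condition \ref{c:dens} implies $\E|\theta^\top\eps|\ge1/(4M)$ for every unit vector $\theta$, and hence $\tau^2\ge cp$.

\begin{lemma}\label{lem:frob}
Under Conditions \ref{c:dens} and \ref{c:mom}, for $a\ge n^{-1/2}$,
\[
\E\sup_{u\in\cB_p(a)}\|\cU D\|_F\le Cn(a+\sqrt p\,a^2).
\]
\end{lemma}

\begin{proof}
Let
\[
\Lambda=\Big\{\sum_j(\|\eps_j\|^2/\tau^2-1)^2\Big\}^{1/2}+\|(\eps_1,\dots,\eps_n)\|/\tau .
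\]
By Condition \ref{c:mom}, $\E\Lambda\le C(1+\sqrt{n/p})$. For $e\in\R^p$, put $m(e)=(\|e\|^2+\tau^2)^{1/2}$ and $\delta_j(e)=\|e-\eps_j\|/m(e)-1$. We have
\[
|\delta_j(e)|\le\frac{|\|e-\eps_j\|^2-m(e)^2|}{m(e)^2}\le\Big|\frac{\|\eps_j\|^2}{\tau^2}-1\Big|+\frac{2|e^\top\eps_j|}{m(e)^2},
\]
and $2\|e\|/m(e)^2\le1/\tau$. Thus $\sum_j\delta_j(e)^2\le\Lambda^2$ for all $e$. For $e\ne\eps_j$,
\[
\nabla\{\|e-\eps_j\|-m(e)\}=-\delta_j(e)\frac{e-\eps_j}{\|e-\eps_j\|}-\frac{\eps_j}{m(e)} .
\]
It follows that the map $e\mapsto(\|e-\eps_j\|-m(e))_{j\le n}$ from $\R^p$ to $\R^n$ is $2\Lambda$-Lipschitz. So the matrix
\[
P_{ij}=\|\eps_i+u_i-\eps_j\|-d_{ij}-m(\eps_i+u_i)+m(\eps_i)
\]
has $\|P\|_F\le2\Lambda\|u\|_F$. By \eqref{mixed}, $D-P-P^\top-R$ agrees with an additive matrix off the diagonal, so $\cU$ annihilates it.

It remains to bound $\|R\|_F$ by means of \eqref{Rbound}. The entries with $d_{ij}\ge\tau/2$ contribute at most $16\|u\|_F^2/\tau$. If $d_{ij}<\tau/2$, then $|\delta_j(\eps_i)|>1/2$. Each row therefore has at most $4\Lambda^2$ such entries, and together they contribute at most $4\Lambda\|u\|_F$. Hence $\|\cU D\|_F\le8\Lambda\|u\|_F+16\|u\|_F^2/\tau$. The expected supremum is at most $C(na+\sqrt{np}\,a+n\sqrt p\,a^2)$, and $\sqrt{np}\,a\le n\sqrt p\,a^2$.
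\end{proof}

When $\E\|\eps\|<\infty$, define the centered kernel
\[
k_x(e,e')=\|e-e'\|-\E\|e-\eps\|-\E\|\eps-e'\|+\E d_{12}.
\]
By \eqref{crofton}, $k_x(\eps_i,\eps_j)=-2\int\phi_i\phi_j\,d\nu$. So $-k_x$ is positive semidefinite, $\E|k_x(\eps_1,\eps_1)|=\E d_{12}$, and $\sigma_x^2:=\E k_x(\eps_1,\eps_2)^2\le(\E d_{12})^2$. Let $Q_x$ have entries $k_x(\eps_i,\eps_j)$ off the diagonal and zeros on it. Then $\cU A_x=\cU Q_x$, and the entries of $Q_x$ above the diagonal are centered and uncorrelated. The range of $\cU$ has codimension $n$ among the symmetric matrices with zero diagonal. Therefore, for every nonrandom symmetric $W$,
\begin{equation}\label{iso}
\E\ip W{Q_x}^2\le2\sigma_x^2\|W\|_F^2,\qquad\E\|Q_x-\cU Q_x\|_F^2=2n\sigma_x^2 .
\end{equation}
We define $k_y$, $\sigma_y$ and $Q_y$ in the same way. The expansion in the following proof is standard in high dimensions; see \citet{ZZYS} and \citet{GFLS}.

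\begin{lemma}\label{lem:kernel}
Under Conditions \ref{c:dens} and \ref{c:mom}, we have $\E k_x(\eps_1,\eps_2)^4\le C$ and $\sigma_x\ge c$. The integral operator $\mathcal K_x$ with kernel $k_x$, acting on $L_2$ of the law of $\eps$, has norm at most $Cp^{-1/2}$.
\end{lemma}

\begin{proof}
Let $d=d_{12}$ and $t^2=\E d^2=2\tau^2\ge cp$. Condition \ref{c:mom} gives $\E(d^2-t^2)^4\le Cp^2$. Since $|d-t|\le|d^2-t^2|/t$, we get $\E(d-t)^4\le C$. The kernel $k_x$ is the double centering of $d-t$, so $\E k_x^4\le C$.

Next, $d-t=(d^2-t^2)/(2t)-(d-t)^2/(2t)$. After double centering, the first term is $-\eps_1^\top\eps_2/t$, whose integral operator has norm at most $M/t$. The second term has $L_2$ norm at most $C/t$. This bounds $\|\mathcal K_x\|$.

Finally, by the Cauchy--Schwarz inequality,
\[
M\sqrt p\,\sigma_x\ge-\E\{k_x(\eps_1,\eps_2)\eps_1^\top\eps_2\}=2\int\|\E(\eps_1\phi_1)\|^2d\nu\ge2\int\big[\E(\theta^\top\eps\,1\{\theta^\top\eps>s\})\big]^2d\nu .
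\]
For $|s|\le1/(4M)$, the last expectation is at least $\E|\theta^\top\eps|/2-Ms^2/2\ge1/(16M)$. The right side is therefore at least $c\gamma_p\ge c\sqrt p$.
\end{proof}

We now return to the two samples and make a reduction used for Theorems \ref{th:fixed} and \ref{th:grow}. Given $\delta>0$, choose $C_\delta\ge1$ such that, with $a=C_\delta a_n$ and $b=C_\delta b_n$, we have $u\in\cB_p(a)$ and $v\in\cB_q(b)$ with probability at least $1-\delta$. Replace $u$ by $0$ when $u\notin\cB_p(a)$, and do the same separately for $v$. It suffices to bound the modified statistics in terms of $\rho=n^{1/2}(pq)^{1/4}ab=C_\delta^2\rho_n$.

Under $H_0$, the collections $(\eps_i)$, $(\eta_i)$ and $(\mathbf F,\omega)$ are mutually independent. We condition on $(\mathbf F,\omega)$; no bound below depends on its value. Then $u$ is a function of $(\eps_i)$ alone and $v$ is a function of $(\eta_i)$ alone. Write $D_x=\widehat A_x-A_x$ and $D_y=\widehat A_y-A_y$, with parts $L_x,R_x$ and $L_y,R_y$ as in \eqref{decomp}. Since $a,b\ge n^{-1/2}$,
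\begin{equation}\label{small}
\max(a,b)\le\rho,\qquad\max(\sqrt p\,a^2,\sqrt q\,b^2)\le\rho^2 .
\end{equation}
For $\Pi\in\{\cH,\cU\}$,
\begin{equation}\label{three}
\ip{\Pi\widehat A_x}{\Pi\widehat A_y}-\ip{\Pi A_x}{\Pi A_y}=\ip{\Pi D_x}{\Pi A_y}+\ip{\Pi A_x}{\Pi D_y}+\ip{\Pi D_x}{\Pi D_y}.
\end{equation}

\begin{proposition}\label{prop}
After this reduction, under Condition \ref{c:dens} and for $\Pi\in\{\cH,\cU\}$,
\[
\E|\ip{\Pi D_x}{\Pi D_y}|\le C\big(n\rho^2+\sqrt{np}\,a\,\E\|\Pi D_y\|_F\big).
\]
\end{proposition}

\begin{proof}
By \eqref{decomp}, $\Pi D_x=\Pi L_x+\Pi R_x$, and likewise for $y$. Apply Lemmas \ref{lem:lin} and \ref{lem:quad} to $\Psi\Pi$, whose two norms are at most those of $\Psi$. On the $y$ side, use also $\|\Psi\|\le\|\Psi\|_\HS$ and $\sqrt nb\le nb^2$. Then $U=\Pi D_x$ and $V=\Pi D_y$ satisfy the assumptions of Lemma \ref{lem:bilin} with
\[
\alpha_1=Cn\sqrt p\,a^2,\quad\alpha_2=C\sqrt{np}\,a,\quad\beta_1=Cn\sqrt q\,b^2,\quad\beta_2=\E\|\Pi D_y\|_F .
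\]
If $\beta_2=0$ there is nothing to prove. Otherwise the lemma gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:fixed}]
Here $C$ may also depend on $p$, $q$ and the error laws. Take $n$ so large that $\rho\le1$, and use \eqref{three} with $\Pi=\cH$. The matrix $A_y-(k_y(\eta_i,\eta_j))_{i,j}$ is additive, so
\[
\ip{\cH D_x}{\cH A_y}=\ip{\cH D_x}{Q_y}+\sum_i(\cH D_x)_{ii}\,k_y(\eta_i,\eta_i).
\]
By \eqref{crude}, $\|\cH D_x\|_F\le Cna$ and $\sum_i|(\cH D_x)_{ii}|\le6\sum_i\|u_i\|\le Cna$. Independence and \eqref{iso} give $\E|\ip{\cH D_x}{\cH A_y}|\le Cna\le Cn\rho$. The second term of \eqref{three} is bounded in the same way.

In case (i), Proposition \ref{prop} and \eqref{crude} give $\E|\ip{\cH D_x}{\cH D_y}|\le Cn(\rho^2+\rho)$.

In case (ii), make the reduction with the smaller sets $\{\max_i\|u_i\|\le a\}$ and $\{\max_i\|v_i\|\le b\}$. Write
\[
\ip{\cH D_x}{\cH D_y}=\ip{L_x}{\cH D_y}+\ip{\cH R_x}{L_y}+\ip{\cH R_x}{\cH R_y}.
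\]
We have $\|D_y\|_F\le Cnb$ and $\|R_x\|_F\le2na$. Applying Lemma \ref{lem:lin} conditionally on the other sample, each of the first two terms has expected absolute value at most $Cn^{3/2}ab\le Cn\rho$. By \eqref{Rbound},
\[
\E|(R_x)_{ij}|\le\int_0^{2a}\PP(d_{12}\le8a^2/t)\,dt\le\int_0^{2a}\min(1,8Ma^2/t)\,dt\le Ca^2\log n,
\]
and similarly for $R_y$. The third term equals
\[
\sum_{i,j}(R_x)_{ij}(R_y)_{ij}-\frac2n\sum_{i,j,k}(R_x)_{ij}(R_y)_{ik}+\frac1{n^2}\sum_{i,j,k,l}(R_x)_{ij}(R_y)_{kl}.
\]
By independence, its expected absolute value is at most $Cn^2a^2b^2\log^2n\le Cn\rho^2\log^2n$.

Dividing \eqref{three} by $n$ gives the bounds on $n\widehat\cV_n^2-n\cV_n^2$. The variable $S_2$ converges almost surely to a positive constant, and $\widehat S_2-S_2=O_p(a+b)$ by \eqref{crude}. The remaining assertions follow from Lemma \ref{lem:srb}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:grow}]
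We begin with the statistic based on the true errors. By Lemma \ref{lem:kernel}, $\sigma_x$ and $\sigma_y$ lie in $[c,C]$, and the U-statistic $\|Q_x\|_F^2/\{n(n-1)\}$ has mean $\sigma_x^2$ and variance $O(1/n)$. With \eqref{iso}, this shows that $\|\cU A_x\|_F/(n\sigma_x)\to1$ in probability, and likewise for $y$. Again by \eqref{iso},
\[
\ip{\cU A_x}{\cU A_y}=\ip{Q_x}{Q_y}-\ip{Q_x-\cU Q_x}{Q_y}=\ip{Q_x}{Q_y}+O_p(\sqrt n),
\]
and $\ip{Q_x}{Q_y}=O_p(n)$. Therefore
\begin{equation}\label{oracle}
Z_n=\frac{\ip{Q_x}{Q_y}}{\sqrt2\,n\sigma_x\sigma_y}+o_p(1)=O_p(1).
\end{equation}

Now let $\rho\le1$. Lemma \ref{lem:frob} and \eqref{small} give $\E\|\cU D_x\|_F+\E\|\cU D_y\|_F\le Cn\rho$. So the ratio of the denominators of $\widehat Z_n$ and $Z_n$ is $1+O_p(\rho)$. By \eqref{iso}, the first two terms of \eqref{three} with $\Pi=\cU$ are $O_p(n\rho)$. For the third term we may assume $p\le q$, exchanging $x$ and $y$ for those $n$ where this fails. Proposition \ref{prop} and Lemma \ref{lem:frob} give
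\[
n^{-1}\E|\ip{\cU D_x}{\cU D_y}|\le C\big(\rho^2+\sqrt{np}\,ab+\sqrt{npq}\,ab^2\big)\le C(\rho+\rho^2),
\]
where the last step uses $\sqrt p\le(pq)^{1/4}$ and $\sqrt na\ge1$. Hence $\widehat Z_n-Z_n=O_p(\rho_n)$.

For the limit we use Theorem 1 of \citet{Hall}. Let $H$ be a symmetric kernel, which may depend on $n$, and let the $W_i$ be i.i.d.\ with $\E\{H(W_1,W_2)\mid W_1\}=0$. Put $G(w,w')=\E\{H(W_1,w)H(W_1,w')\}$. The theorem states that $\sum_{i<j}H(W_i,W_j)/(n^2\E H^2/2)^{1/2}\tod\cN(0,1)$ if $(\E G^2+n^{-1}\E H^4)/(\E H^2)^2\to0$. Take $W_i=(\eps_i,\eta_i)$ and $H=k_xk_y$. By Lemma \ref{lem:kernel}, $\E H^2=\sigma_x^2\sigma_y^2\ge c$, $\E H^4\le C$, and
\[
\E G^2=\tr(\mathcal K_x^4)\tr(\mathcal K_y^4)\le\|\mathcal K_x\|^2\|\mathcal K_y\|^2\sigma_x^2\sigma_y^2\le C/(pq)\to0 .
\]
With \eqref{oracle}, this completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
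Both limit laws are continuous, so the claims follow from Theorems \ref{th:fixed} and \ref{th:grow} and Lemma \ref{lem:srb}.
\end{proof}

In the last two proofs the residual pairs $(\hat\eps_i,\hat\eta_i)$ are i.i.d., and we no longer condition on the factors. The objects $\phi_i$, $k_x$, $Q_x$ and their counterparts $\phi_i'$, $k_y$, $Q_y$ are now formed from the residuals and their laws. Put $\vartheta=\cV^2(\hat\eps_1,\hat\eta_1)=\E\{k_x(\hat\eps_1,\hat\eps_2)k_y(\hat\eta_1,\hat\eta_2)\}$.

\begin{lemma}\label{lem:power}
Suppose that the residual pairs are i.i.d.\ and $\E\{(1+\|\hat\eps_1\|)(1+\|\hat\eta_1\|)\}\le M$. Then $\PP(\widehat T_n\le t)\le C(1+t)/\sqrt{n\vartheta}$ for all $t>0$.
\end{lemma}

\begin{proof}
In the tensor product of the two $L_2$ spaces, $\widehat\cV_n=2\|n^{-1}\sum_i\phi_i\otimes\phi_i'-\bar\phi\otimes\bar\phi'\|$ and $\sqrt\vartheta=2\|\E(\phi_1\otimes\phi_1')\|$, where bars denote sample means. We have $\E\phi_1=0$ and $\|\phi_1\|^2\le\|\hat\eps_1\|+\E\|\hat\eps_1\|$, and likewise for $\phi_1'$. Computing the variances of the sample means gives $\E|\widehat\cV_n-\sqrt\vartheta|\le C/\sqrt n$. Also $\E\widehat S_2\le C$. If $\widehat T_n\le t$, then $\widehat\cV_n<\sqrt\vartheta/2$ or $\widehat S_2\ge n\vartheta/(4t)$. We may assume $n\vartheta\ge1$, and Markov's inequality gives the bound.
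\end{proof}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
We may assume $\rho\ge1$. The residuals are $(x_i,y_i)$. Since $\cV^2$ is bilinear in the two distance functions, \eqref{crofton} gives $\vartheta=\gamma_p\gamma_q\E_{\theta,\theta'}\cV^2(\theta^\top x,\theta'^\top y)$ for independent uniform directions $\theta$ and $\theta'$. Put $t_1=a\theta^\top\one_p$ and $t_2=b\theta'^\top\one_q$. The projected pair is bivariate normal, with variances $1+t_1^2$ and $1+t_2^2$ and covariance $t_1t_2$. By Theorem 7 of \citet{SRB}, the distance correlation of a bivariate normal pair is at least $0.89$ times its absolute correlation. Both variances are at least one, so
\[
\cV^2(\theta^\top x,\theta'^\top y)\ge c\,\frac{t_1^2}{1+t_1^2}\,\frac{t_2^2}{1+t_2^2}.
\]
We have $\E t_1^2=a^2\le1$ and $\E t_1^4\le3a^4$. The Cauchy--Schwarz inequality gives $\E\{t_1^2/(1+t_1^2)\}\ge a^4/(a^2+3a^4)\ge a^2/4$, and similarly for $t_2$. Thus $n\vartheta\ge c\rho^2$, and Lemma \ref{lem:power} proves the bound for $\widehat T_n$.

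For $\widehat Z_n$, note that $x$ is normal with covariance $\Sigma=I_p+a^2\one_p\one_p^\top$, where $\tr\Sigma\ge p$ and $\tr\Sigma^2\le4p$. So $\|x_1-x_2\|^2$ has mean at least $2p$ and fourth central moment at most $Cp^2$. As in the proof of Lemma \ref{lem:kernel}, $\E k_x^4\le C$, and likewise $\E k_y^4\le C$. The kernel $H=k_xk_y$ is positive semidefinite, with mean $\vartheta$ and $\E H^2\le C$. Its integral operator $\mathcal K$ therefore satisfies $\|\mathcal K1\|^2\le\|\mathcal K\|\ip1{\mathcal K1}\le C\vartheta$. By Hoeffding's variance formula, $\ip{Q_x}{Q_y}$ has mean $n(n-1)\vartheta$ and variance at most $C(n^3\vartheta+n^2)$.

Let $N=\ip{\cU\widehat A_x}{\cU\widehat A_y}=\ip{Q_x}{Q_y}-\ip{Q_x-\cU Q_x}{Q_y-\cU Q_y}$. By \eqref{iso} and the Cauchy--Schwarz inequality,
\[
\E|N-n(n-1)\vartheta|\le Cn(\sqrt{n\vartheta}+1).
\]
Hence $N\ge n(n-1)\vartheta/2\ge cn\rho^2$ outside an event of probability at most $C/\rho$. In that case $\widehat Z_n\le t$ forces $\|\cU Q_x\|_F\|\cU Q_y\|_F\ge cn^2\rho^2/t$. This product has mean at most $Cn^2$, so the latter event has probability at most $Ct/\rho^2$. This proves the bound for $\widehat Z_n$.

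For the last assertion, take $a=\min(C_0a_n,p^{-1/4})$ and $b=\min(C_0b_n,q^{-1/4})$. Conditions \ref{c:fit}--\ref{c:mom} hold. Because $a_n,b_n\ge n^{-1/2}$, we have $\rho\ge\min(C_0^2\rho_n,C_0,\sqrt n)$. It remains to choose the constant $C_0$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dens}]
Since $\eps$ has no bounded density, there are closed intervals $I_n$ with lengths $\ell_n\in(0,1]$ and probabilities $\pi_n$ such that $\pi_n/\ell_n\to\infty$. By repeating terms of this sequence, we can arrange that $a_n^2:=\pi_n\ell_n^2\ge1/n$ for all large $n$. Put $b_n^2=(\ell_n/\pi_n)^{1/2}/(na_n^2)$. Then $b_n^2\ge1/n$ and $b_n^2\le\rho_n^2=(\ell_n/\pi_n)^{1/2}\to0$.

Let $G_x=G_y=0$, let $f$ be uniform on $(-1,1)$, and put $w_i=1\{f_i>0\}$. Choose the fitted values so that
\[
\hat\eps_i=x_i+2\ell_nw_i1\{x_i\in I_n\},\qquad\hat\eta_i=y_i+b_nw_i .
\]
Condition \ref{c:fit} holds by Markov's inequality. Let $F_0$ and $F_1$ be the distribution functions of $\hat\eps_1$ given $w_1=0$ and $w_1=1$. The two residuals are independent given $w_1$, so
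\begin{align*}
\vartheta&=4\iint\mathrm{Cov}(1\{\hat\eps_1\le s\},1\{\hat\eta_1\le t\})^2\,ds\,dt\\
&=\frac14\int(F_0-F_1)^2ds\int\{\Phi(t)-\Phi(t-b_n)\}^2dt .
\end{align*}
On the interval of length $\ell_n$ immediately to the right of $I_n$, we have $F_0-F_1=\pi_n$. Hence $n\vartheta\ge cn\pi_n^2\ell_nb_n^2=c(\pi_n/\ell_n)^{1/2}\to\infty$, and Lemma \ref{lem:power} completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Bai and Silverstein(2010)]{BS} Bai, Z. and Silverstein, J. W. (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed. Springer.
\bibitem[Bergen et~al.(2026)]{BSD} Bergen, L., Sejdinovic, D. and Didelez, V. (2026). The generalised kernel covariance measure. arXiv:2604.03721.
\bibitem[Bickel et~al.(2009)]{BRT} Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37, 1705--1732.
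\bibitem[Chang et~al.(2025)]{CDHY} Chang, J., Du, Y., He, J. and Yao, Q. (2025). Testing independence and conditional independence in high dimensions via coordinatewise Gaussianization. arXiv:2504.02233.
\bibitem[Davis et~al.(2018)]{DMMW} Davis, R. A., Matsui, M., Mikosch, T. and Wan, P. (2018). Applications of distance correlation to time series. \emph{Bernoulli} 24, 3087--3116.
\bibitem[Fan et~al.(2015)]{FFX} Fan, J., Feng, Y. and Xia, L. (2015). A projection-based conditional dependence measure with applications to high-dimensional undirected graphical models. arXiv:1501.01617.
\bibitem[Gao et~al.(2021)]{GFLS} Gao, L., Fan, Y., Lv, J. and Shao, Q.-M. (2021). Asymptotic distributions of high-dimensional distance correlation inference. \emph{Ann. Statist.} 49, 1999--2020.
\bibitem[Hall(1984)]{Hall} Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. \emph{J. Multivariate Anal.} 14, 1--16.
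\bibitem[Lata{\l}a(2005)]{Latala} Lata{\l}a, R. (2005). Some estimates of norms of random matrices. \emph{Proc. Amer. Math. Soc.} 133, 1273--1282.
\bibitem[Ledoux and Talagrand(1991)]{LT} Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\bibitem[Liang et~al.(2015)]{LRS} Liang, T., Rakhlin, A. and Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. \emph{Proc. 28th Conference on Learning Theory}.
\bibitem[Lundborg et~al.(2022)]{LSP} Lundborg, A. R., Shah, R. D. and Peters, J. (2022). Conditional independence testing in Hilbert spaces with applications to functional data analysis. \emph{J. R. Stat. Soc. B} 84, 1821--1850.
\bibitem[Lyons(2013)]{Lyons} Lyons, R. (2013). Distance covariance in metric spaces. \emph{Ann. Probab.} 41, 3284--3305.
\bibitem[Maurey(1974)]{Maurey} Maurey, B. (1974). Th\'eor\`emes de factorisation pour les op\'erateurs lin\'eaires \`a valeurs dans les espaces $L^p$. \emph{Ast\'erisque} 11.
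\bibitem[Meir and Zhang(2003)]{MZ} Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. \emph{J. Mach. Learn. Res.} 4, 839--860.
\bibitem[Raskutti et~al.(2012)]{RWY} Raskutti, G., Wainwright, M. J. and Yu, B. (2012). Minimax-optimal rates for sparse additive models over kernel classes via convex programming. \emph{J. Mach. Learn. Res.} 13, 389--427.
\bibitem[Rudelson and Vershynin(2007)]{RV07} Rudelson, M. and Vershynin, R. (2007). Sampling from large matrices: an approach through geometric functional analysis. \emph{J. ACM} 54, Article 21.
\bibitem[Rudelson and Vershynin(2015)]{RV15} Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. \emph{Int. Math. Res. Not.} 2015, 9594--9617.
\bibitem[Sen and Sen(2014)]{SS} Sen, A. and Sen, B. (2014). Testing independence and goodness-of-fit in linear models. \emph{Biometrika} 101, 927--942.
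\bibitem[Shah and Peters(2020)]{SP} Shah, R. D. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist.} 48, 1514--1538.
\bibitem[Sz\'ekely and Rizzo(2013)]{SR13} Sz\'ekely, G. J. and Rizzo, M. L. (2013). The distance correlation $t$-test of independence in high dimension. \emph{J. Multivariate Anal.} 117, 193--213.
\bibitem[Sz\'ekely and Rizzo(2014)]{SR14} Sz\'ekely, G. J. and Rizzo, M. L. (2014). Partial distance correlation with methods for dissimilarities. \emph{Ann. Statist.} 42, 2382--2412.
\bibitem[Sz\'ekely et~al.(2007)]{SRB} Sz\'ekely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. \emph{Ann. Statist.} 35, 2769--2794.
\bibitem[Tang et~al.(2026)]{TML} Tang, Y., Ma, Y. and Li, B. (2026). Semiparametric efficiency of residual correlation testing under Gaussian additive noise models. arXiv:2606.01011.
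\bibitem[Zhu et~al.(2020)]{ZZYS} Zhu, C., Zhang, X., Yao, S. and Shao, X. (2020). Distance-based and RKHS-based dependence metrics in high dimension. \emph{Ann. Statist.} 48, 3366--3394.
\end{thebibliography}
\end{document}
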